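# The Least Asymptotic Error Constant of Multipoint Iterative Methods of Optimal Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thangkhenpau and Panday obtained fourth and eighth order families whose members include methods with error constants $-c_2c_3$ and $-c_2^2c_3c_4$. For every $n\ge3$ we give a family of order $2^{n-1}$ that uses $n$ evaluations, reproduces their error equations when $n=3,4$, and contains a method with error constant $-c_n\prod_{j=2}^{n-1}c_j^{2^{n-1-j}}$. We prove that this constant is the least possible in the worst case over the signs of the Taylor coefficients. The competitors are all deterministic methods without memory that use $n$ values of the function or of its derivatives, of any orders and at any real points. The root is simple, and error constants are understood locally uniformly in the function. The bound follows from a converse theorem, which gives the form of the error equation of any such method on polynomials of degree at most $n$, outside a degenerate set. Thus the recently proved Kung–Traub order bound is supplemented by its sharp constant.**

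***Index Terms*—Nonlinear equations, Multipoint method, Error equation, Asymptotic error constant, Kung–Traub bound.**

## I. Introduction

A simple root $\alpha$ of a real equation $\Gamma(s)=0$ is usually computed by iteration. The local quality of an iteration $\Phi$ is read from its error equation
$$\Phi(\Gamma,s)-\alpha=(K+o(1))\,\varepsilon^p,\qquad \varepsilon=s-\alpha. \tag{1}$$
Here $p$ is the order, and the asymptotic error constant $K$ is normally expressed through $c_j=\Gamma^{(j)}(\alpha)/(j!\,\Gamma'(\alpha))$. Newton's method has $p=2$ and $K=c_2$ [1].

Kung and Traub [2] attained $p=2^{n-1}$ with $n$ evaluations and conjectured that no method without memory does better. Woźniakowski [3] proved this for Hermite information, Meersman [4] treated three evaluations, and Wasilkowski [5] covered further Birkhoff information. Colbrook [6] proved the full conjecture in 2026. His lower bound for the error contains a positive constant that is not optimized.

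With the order settled, optimal methods are distinguished by $K$. Thangkhenpau and Panday [7] constructed families with three and four evaluations whose constants are
$$K_3=\tfrac13(\gamma-3)c_2^3-c_2c_3,\qquad K_4=c_2K_3\,(c_4+Ac_2c_3+Bc_2^3). \tag{2}$$
The numbers $A$ and $B$ depend on the parameter $\gamma$ and on a weight function. For the parameters used in their experiments, (2) reduces to $-c_2c_3$ and $-c_2^2c_3c_4$, and these constants compared well with those of other methods. This raises two questions: which error equations are possible, and how small can $K$ be?

This paper addresses both questions for every $n\ge3$. Throughout, $p=2^{n-1}$ and
$$M_n(c)=-c_n\prod_{j=2}^{n-1}c_j^{\,2^{n-1-j}}. \tag{3}$$
Theorem 1 extends (2) to all $n$, with arbitrary continuous correction terms, and attains $M_n$. Its construction uses Hermite interpolation in the classical way [1], [3], [8].

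The main contribution is the converse, Theorem 2, and the resulting optimality of $M_n$ in the worst case over signs, Theorem 3. Both concern locally uniform error constants of deterministic methods without memory, and to our knowledge both are new. The difficulty is that a method may request a derivative at a point where it does not know the function, as Jarratt's method [9] does. The Hermite remainder formula is then unavailable. We combine Colbrook's Wronskian estimate with inequalities for polynomials with real zeros to show that, in the runs that matter, optimal order excludes such requests from evaluations $3,\dots,n-1$.

Section II contains the construction and the proofs, Section III compares the constants numerically, and Section IV concludes.

## II. Development of the Methods and Error Analysis

### A. A Family of Methods of Order $2^{n-1}$

Choose continuous functions $S_j:\mathbb R^{j-2}\to\mathbb R$ for $2\le j\le n$, so that $S_2$ is a constant. Put $x_1=x_2=s$ and $u=\Gamma(s)/\Gamma'(s)$. For $j=2,\dots,n$, let $H_j$ be the Hermite interpolant of $\Gamma$ of degree less than $j$ at $x_1,\dots,x_j$, and set
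$$v=\frac{\Gamma(x_j)}{H_j'(x_j)},\qquad \hat c_i=\frac{H_j^{(i)}(x_j)}{i!\,H_j'(x_j)},$$
$$x_{j+1}=x_j-v-\hat c_2v^2+S_j(\hat c_2,\dots,\hat c_{j-1})\,u^{2^{j-1}}. \tag{4}$$
If $u=0$, return $s$. If $x_{j+1}$ coincides with an earlier node, add $u^{2^j}$ to it until it does not. The next iterate is $x_{n+1}$. The $n$ evaluations are $\Gamma(s),\Gamma'(s),\Gamma(x_3),\dots,\Gamma(x_n)$.

**Theorem 1:** Let $\Gamma$ be of class $C^n$ near a simple root $\alpha$. The method (4) satisfies (1) with $K=K_n$, where
$$K_j=(-1)^jc_jK_2\cdots K_{j-1}+S_j(c_2,\dots,c_{j-1}),\qquad 2\le j\le n, \tag{5}$$
and an empty product is $1$. The same limit is obtained if, as $s\to\alpha$, the function also varies and tends to $\Gamma$ in $C^n$, with errors measured from its own root.

*Proof:* We show by induction that $x_{j+1}-\alpha=(K_j+o(1))\varepsilon^{2^{j-1}}$. At step $j$ all nodes tend to $\alpha$. Hence $H_j$ tends to the Taylor polynomial of degree $j-1$, and $\hat c_i\to c_i$ for $i<j$. The interpolation remainder gives
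$$H_j(\alpha)=-\Gamma[x_1,\dots,x_j,\alpha]\prod_{i\le j}(\alpha-x_i)=-\Gamma'(\alpha)\big((-1)^jc_jK_2\cdots K_{j-1}+o(1)\big)\varepsilon^{2^{j-1}}.$$
Since $H_j'(\alpha)\to\Gamma'(\alpha)$, the polynomial $H_j$ has a simple zero $\zeta$ with
$$\zeta-\alpha=\big((-1)^jc_jK_2\cdots K_{j-1}+o(1)\big)\varepsilon^{2^{j-1}}.$$

The expression $x_j-v-\hat c_2v^2$ is Chebyshev's third order step for $H_j$. It differs from $\zeta$ by $O(|x_j-\zeta|^3)=O(|\varepsilon|^{3\cdot2^{j-2}})$. Because $u/\varepsilon\to1$, the last term of (4) contributes the last term of (5). The adjustment for coincident nodes is $O(\varepsilon^{2^j})$. Each of these estimates also holds for functions converging in $C^n$. ■

*Remark:* The choice $S_2=0$, $S_3=\frac13(\gamma-3)c_2^3$, $S_4=c_2K_3(Ac_2c_3+Bc_2^3)$ gives (2), that is, the error constants of both theorems of [7].

*Particular Case:* Let all $S_j$ vanish. The products $\Pi_j=K_2\cdots K_j$ satisfy $\Pi_j=(-1)^jc_j\Pi_{j-1}^2$, so $K_n=M_n(c)$. For example, five evaluations give order sixteen with constant $-c_2^4c_3^2c_4c_5$.

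### B. The Error Equation of an Arbitrary Method

A *method with $n$ evaluations* starts from a real $s$ and makes $n$ successive requests $(k,\xi)$, with $k\ge0$ an integer and $\xi$ real. Each is answered by $\Gamma^{(k)}(\xi)$. Every request, and the output $\Phi(\Gamma,s)$, is an arbitrary function of $s$ and the preceding answers. No continuity is assumed, and requests may be repeated.

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, with the Euclidean norm of the coefficients. Let $\Gamma\in\mathcal P_n$ have the simple root $\alpha$. For $\tilde\Gamma\in\mathcal P_n$ near $\Gamma$, with root $\tilde\alpha$ near $\alpha$, consider
$$\frac{\Phi(\tilde\Gamma,s)-\tilde\alpha}{(s-\tilde\alpha)^p}\qquad\text{as }\tilde\Gamma\to\Gamma,\ s\to\alpha,\ s\ne\tilde\alpha. \tag{6}$$
A limit of (6) along a sequence is a *limit value* at $\Gamma$. The *error constant* $\rho(\Gamma)\in[0,\infty]$ is the upper limit of the modulus of (6). If (1) holds uniformly near $\Gamma$ with a continuous $K$, then $K$ is the only limit value and $\rho=|K|$.

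Call $\Gamma$ *singular* if $\rho(\Gamma)=\infty$. Since $\rho$ is upper semicontinuous, a limit of singular polynomials is singular, provided its root is simple.

For a subspace $V\subseteq\mathcal P_n$, let $Z(V)$ be the set of complex zeros of the Wronskians of the nonzero spaces $V\cap\mathcal P_d$, $d\le n$. Its size is bounded in terms of $n$. The Wronskian of an $m$-dimensional space vanishes at $z$ exactly when some nonzero member of its complexification has a zero of order at least $m$ at $z$.

The following estimate and its proof are due to Colbrook [6, Lemma 2.1 and Section 3.3].

**Lemma 1:** Let $\mathcal P_n=V_0\supseteq V_1\supseteq\dots\supseteq V_t$, where $t\le n$ and each step has codimension at most one. For real $|\alpha|\le1$ there is $h\in V_t$ with $\|h\|=1$ and
$$|h(\alpha)|\ge C_n^{-1}\prod_{i=1}^t\min\{1,\operatorname{dist}(\alpha,Z(V_i))\}.$$

*Proof:* We first claim that if a nonzero member of an $m$-dimensional space $U\subseteq\mathcal P_n$ has $m$ zeros within distance $R$ of $\alpha$, then the Wronskian of $U$ has a zero within distance $CR$, where $C=C(n)$. This is clear for $R=0$, so rescale to $\alpha=0$ and $R=1$. If no $C$ works, compactness and Hurwitz's theorem give a limit space with a zero-free, hence constant, Wronskian and a nonzero member having $m$ zeros. A basis with distinct degrees $d_i$ has a Wronskian of degree $\sum d_i-\binom m2$. The limit space is therefore $\mathcal P_{m-1}$, a contradiction.

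Now take a unit $h\in V_t$ of least degree $d$, with zeros $z_1,\dots,z_d$ ordered by distance from $\alpha$. The dimension of $V_i\cap\mathcal P_d$ falls from $d+1$ to $1$. It thus takes the values $m=1,\dots,d$ at distinct indices $i_m\ge1$. The claim gives $C|z_m-\alpha|\ge\operatorname{dist}(\alpha,Z(V_{i_m}))$. By factorization, $|h(\alpha)|$ is at least a constant times $\prod_m\min\{1,|z_m-\alpha|\}$. ■

We use the following conventions in the next two proofs. The root of the limit polynomial is translated to $0$, the starting point is always $s=0$, and $\alpha$ denotes the root of the perturbed polynomial.

Perturbed objects depend on an index $\nu\to\infty$. Limits are taken along one fixed free ultrafilter, and relations are required to hold on a member of it. Thus every real sequence has a limit in $[-\infty,\infty]$, and finitely many such limits are attained along an ordinary subsequence. We write $A\lesssim B$ if $|A|\le C|B|$ with $C$ independent of $\nu$, $A\asymp B$ if also $B\lesssim A$, and $A\ll B$ if $A/B\to0$. For a nonzero sequence $\varepsilon\to0$ put
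$$r_1=|\varepsilon|,\qquad r_i=|\varepsilon|^{2^{i-2}}\quad(i\ge2).$$
Then $r_{t+1}=r_1\cdots r_t$ and $r_{n+1}=\varepsilon^p$.

In a run of the method, $V_i\subseteq\mathcal P_n$ is the common kernel of the first $i$ requests, and $Z_i=Z(V_i)$. Adding a multiple of $h\in V_t$ to the input $\tilde\Gamma$ preserves the first $t$ answers. It therefore preserves request $t+1$, or the output if $t=n$. The polynomial $\tilde\Gamma+\mu h$ has its root at a prescribed point $\alpha'\to0$ when
$$\mu=-\tilde\Gamma(\alpha')/h(\alpha')\lesssim(\alpha'-\alpha)/h(\alpha'). \tag{7}$$
We also use the fact that an interval of length $R$ contains a point at distance $\gtrsim R$ from any given set of bounded size.

The next lemma shows that a loss of accuracy at one stage cannot be recovered later.

**Lemma 2:** Let $\tilde\Gamma\to\Gamma$ have root $\alpha\asymp\varepsilon$, and let $2\le t\le n$. Suppose that $\operatorname{dist}(\alpha,Z_i)\gtrsim r_i$ for $i\le t$, and that some $h\in V_t$ satisfies $h(\alpha)\gg r_{t+1}\|h\|$. Then $\Gamma$ is singular.

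*Proof:* Normalize $\|h\|=1$ and choose $R>0$ with $r_{t+1}\ll R\ll\min\{r_t,|h(\alpha)|\}$. By (7), adding $o(1)h$ moves the root to any $\alpha'$ with $|\alpha'-\alpha|\le R$. The limit $\Gamma$ and the distance bounds are unchanged.

If $t=n$, choose $\alpha'$ at distance at least $R\gg\varepsilon^p$ from the output. If $t<n$, choose it at distance $\gtrsim R$ from $Z_{t+1}$. Lemma 1 then gives a unit member of $V_{t+1}$ whose value at $\alpha'$ is $\gtrsim r_{t+1}R\gg r_{t+2}$. The hypotheses now hold for $t+1$, and we repeat the argument. ■

For $\sigma\ne0$ and $c=(c_2,\dots,c_n)$ write
$$\Gamma_c(x)=\sigma\Big[(x-\alpha)+\sum_{j=2}^nc_j(x-\alpha)^j\Big].$$

**Theorem 2:** Let $\Phi$ be any method with $n\ge3$ evaluations, and fix $\alpha\in\mathbb R$ and $\sigma_0>0$. There are $\sigma\in\{\sigma_0,-\sigma_0\}$, numbers $w_2,\dots,w_n\ge1$ and functions $S_j:\mathbb R^{j-2}\to\mathbb R$, not necessarily continuous, with the following property. Define
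$$K_j=(-1)^jw_jc_jK_2\cdots K_{j-1}+S_j(c_2,\dots,c_{j-1}). \tag{8}$$
If $K_2\cdots K_{n-1}\ne0$ and $\rho(\Gamma_c)<\infty$, then $K_n$ is a limit value at $\Gamma_c$. It is attained along runs in which evaluations $3,\dots,n-1$ are function values.

If the first two evaluations of $\Phi$ are always $\Gamma(s)$ and $\Gamma'(s)$, then all $w_j$ equal $1$ and either sign of $\sigma$ may be taken.

*Proof:* We define the $S_j$ successively. Values that the construction does not assign are set to zero.

**Step 1: the first two requests.** We show that either every $\Gamma_c$ is singular, or there are $\sigma$ and $\varepsilon\to0$ such that the run on $\Gamma_2=\sigma(x+\varepsilon)$ is of one of two types:

- Type A: $V_2=x(x-x_2)\mathcal P_{n-2}$, with $0\le x_2/\varepsilon\lesssim1$.
- Type B: $V_2=\{h:h(0)=h'(x_2)=0\}$, with $0<x_2/\varepsilon\lesssim1$.

Suppose that the first request is $(0,0)$, so that $Z_1=\{0\}$. Give the answer $y=1/\nu$, and let $(k,x_2)$ be the second request. If $k\le1$, $x_2\lesssim y$ and $(k,x_2)\ne(0,0)$, put $\varepsilon=y/\sigma$ and choose the sign of $\sigma$ so that $x_2/\varepsilon\ge0$. This gives type A or B.

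Otherwise $V_2$ contains $h=x$, or $h=x(x-\beta)$ with $\beta\in\{x_2,2x_2\}$ and $\beta\gg y$. Thus $h(\alpha)\gg y^2\|h\|$ whenever $\alpha\asymp y$. For any small fixed $\delta>0$, some polynomial $y+(1+\mu)\Gamma_c$ with $|\mu|\le\delta$ has a root $\alpha\asymp y$ at distance $\gtrsim y$ from $Z_2$. Its limit is singular by Lemma 2. Letting $\delta\to0$ shows that $\Gamma_c$ is singular.

Now suppose that the first request is not $(0,0)$. If it is $(1,0)$ and the answer $\sigma$ is followed by the request $(0,0)$, we have type A with $x_2=0$ and $\varepsilon=1/\nu$. In every other case, the first two requests on the fixed polynomial $\Gamma_c$ are not $(0,0)$ and $(1,0)$. These are the only requests that are nonzero on $\mathcal P_n$ and annihilate $x^2\mathcal P_{n-2}$. By dimension, $V_2$ contains a fixed $h$ not divisible by $x^2$. Also, $V_1$ contains a fixed $h_1$ with $h_1(0)\ne0$. The sets $Z_1,Z_2$ are fixed, so Lemma 2 applies to $\Gamma_c+h_1/\nu$, and $\Gamma_c$ is singular.

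From now on we assume type A or B. Put $\theta=\lim x_2/\varepsilon$ and
$$w_d=1+\theta\quad\text{(type A)},\qquad w_d=1+\theta+\frac{\theta(1+\theta)}{1+(d-1)\theta}\quad\text{(type B)}.$$
These numbers are at least $1$. If the method begins with $\Gamma(s)$ and $\Gamma'(s)$, then $x_2=0$, which gives the last assertion of the theorem.

**Step 2: the induction hypothesis.** Let $2\le t<n$. Call a prefix $c'=(c_2,\dots,c_{t-1})$ *regular* if $K_2,\dots,K_{t-1}$ are nonzero and we have constructed $\Gamma_t\to\Gamma_{(c',0,\dots,0)}$ with these properties:

- Its root satisfies $\alpha/\varepsilon\to-1$.
- Its first two requests are those of Step 1.
- For $3\le i\le t$, request $i$ is $(0,x_i)$, and $(x_i-\alpha)/r_i\to K_{i-1}$.

The empty prefix is regular. Fix a regular prefix, and put
$$r=r_{t+1},\qquad G(x)=x\prod_{i=3}^t(x-x_i).$$
For real $z=\alpha+O(r)$ and $0\le j\le n-t$, the space $V_t$ contains a unique polynomial of the form
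$$Q_j^z=G(x)(x-z)^j(x-\beta).$$
In type A, $\beta=x_2$. In type B,
$$\frac1{\beta-x_2}=\frac{G'(x_2)}{G(x_2)}+\frac j{x_2-z}. \tag{9}$$
In both cases $(\beta-\alpha)/\varepsilon\to w_{t+j}$, and $Q_j^z\to x^{t+j}$. We write $Q_0$ for $Q_0^z$. At points $x=\alpha+O(r)$, the factor $E=G(x)(x-\beta)$ satisfies
$$E(x)/r\to(-1)^tw_{t+j}K_2\cdots K_{t-1}\ne0,\qquad E'(x)\lesssim r/r_t\ll1. \tag{10}$$

At such points we also have $\operatorname{dist}(x,Z_i)\gtrsim r_i$ for $i\le t$. Indeed, $Z_1$ is a fixed finite set. For $i\ge2$ in type A, the set $Z_i$ consists of nodes used in the first $i$ requests. In type B, write $G_i$ for $G$ with $t=i$. The $m$-dimensional space $V_i\cap\mathcal P_{m+i-1}$ consists of the products $G_i\pi$ with $\pi\in\mathcal P_m$ and $(G_i\pi)'(x_2)=0$. Its Wronskian can vanish only at zeros of $G_i$, at $x_2$, or at $x_2+mG_i(x_2)/G_i'(x_2)$. The last two points lie on the side of $0$ opposite to $\alpha$.

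For any $c$ extending $c'$, consider
$$\tilde\Gamma_c=\Gamma_t+\sigma\sum_{j=0}^{n-t}c_{t+j}Q_j^\alpha\ \longrightarrow\ \Gamma_c. \tag{11}$$
Since $\tilde\Gamma_c(\alpha)=\sigma c_tQ_0(\alpha)$, its root $\alpha'$ satisfies
$$(\alpha-\alpha')/r\to(-1)^tw_tc_tK_2\cdots K_{t-1}. \tag{12}$$
All these polynomials lead to the same request number $t+1$, say $(k,\xi)$. Let $Lh=h^{(k)}(\xi)/k!$.

In proving that $\Gamma_c$ is singular, we may assume that $\alpha'$ is at distance $\gtrsim r$ from $Z_{t+1}$ and from one further prescribed point. By (7) and (10), this can be arranged by adding $\mu Q_0$ with $|\mu|\le\delta$, and afterwards we let $\delta\to0$.

**Step 3: request $t+1$.** Suppose that $LQ_0=0$ or $LQ_1^\alpha\gg rLQ_0$. Then $V_{t+1}$ contains $h=Q_0-\mu Q_1^\alpha$ with $\mu\ll1/r$. We have $\|h\|\ll1/r$, and $h(\alpha')\asymp r$ by (10). Hence $h(\alpha')\gg r^2\|h\|$. By Lemma 2, every extension of $c'$ is singular.

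Otherwise $LQ_0\ne0$, and $V_{t+1}$ contains $Q=Q_1^\alpha-\mu Q_0$ with $\mu\lesssim r$. By (10), $Q$ changes sign between $\alpha-Cr$ and $\alpha+Cr$ for a large constant $C$. Therefore $Q=Q_1^\tau$ for a real $\tau=\alpha+O(r)$. Define
$$S_t(c')=\lim(\tau-\alpha)/r.$$
Then (12) gives
$$(\tau-\alpha')/r\to K_t. \tag{13}$$

If $t=n-1$, we go to Step 6. If $t\le n-2$ and $(k,\xi)=(0,\tau)$, every prefix $(c',c_t)$ with $K_t\ne0$ is regular, with $\Gamma_{t+1}=\tilde\Gamma_{(c',c_t,0,\dots,0)}$. Steps 4 and 5 show that in the remaining case every extension of $c'$ is singular.

**Step 4: an inequality for all other requests.** Let $t\le n-2$ and $(k,\xi)\ne(0,\tau)$. We prove
$$LQ_2^\tau\gg r^2LQ_0. \tag{14}$$
Since $LQ_0\ne0$, we have $k\le t$. Write $[h]_j=h^{(j)}(\xi)/j!$ and $[h]_{-1}=0$. Factor
$$Q=(x-\tau)E=(x-\beta)F,\qquad E=G\cdot(x-\beta),\quad F=G\cdot(x-\tau).$$
Put $\Delta=\beta-x_2$ and $\kappa=\Delta^2/(x_2-\tau)^2$. Both vanish in type A, and (9) gives $\kappa\le1/4$ in type B. We have
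$$Q_0=\frac{E-\kappa F}{1-\kappa},\qquad Q_2^\tau=(x-\tau)Q+\Delta^2F+\frac{\Delta^2}{\beta-\tau}Q.$$
This is immediate in type A. In type B the right sides are monic and have the required factors. They belong to $V_t$ because $Q'(x_2)=0$ implies
$$Q(x_2)=-\Delta^2F'(x_2)=-(x_2-\tau)^2E'(x_2).$$
As $[Q]_k=0$, it follows that
$$LQ_0=\frac{[E]_k-\kappa[F]_k}{1-\kappa},\qquad LQ_2^\tau=[Q]_{k-1}+\Delta^2[F]_k. \tag{15}$$

If $k=0$, then $\xi$ is a zero of $Q$, is different from $\tau$, and is not a zero of $Q_0$. So $\xi=\beta$ and the type is B. By (15), $|LQ_2^\tau/LQ_0|=(1-\kappa)(x_2-\tau)^2\asymp\varepsilon^2\gg r^2$.

Let $k\ge1$. For a zero $z$ of $Q$ put $W=Q/(x-z)$. The equation $[Q]_k=0$ gives $[W]_{k-1}=-(\xi-z)[W]_k$, and hence
$$[W]_k[Q]_{k-1}=[W]_k[W]_{k-2}-[W]_{k-1}^2.$$
A polynomial $P$ with only real zeros satisfies Laguerre's inequality $PP''\le(P')^2$. For $P=W^{(k-2)}$ this reads $[W]_k[W]_{k-2}\le\frac{k-1}k[W]_{k-1}^2$, which is also true for $k=1$. Consequently
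$$(\xi-\tau)^2|[E]_k|\le k|[Q]_{k-1}|,\qquad(\xi-\beta)^2|[F]_k|\le k|[Q]_{k-1}|. \tag{16}$$

We next show that $\xi-\tau\gtrsim r_t$. If not, the zeros $z$ of $E$ lie at distances $\asymp r_t,\dots,r_2,r_1$ from $\xi$, with the last two on the same side. The ratio $[E]_j/E(\xi)$ is the $j$th elementary symmetric function of the numbers $1/(\xi-z)$. It is dominated by one term, or by two terms of equal sign when $j=t-1$. Thus $[E]_{k-1}\ne0$ and $[E]_k\lesssim[E]_{k-1}/r_t$. This contradicts
$$0=[Q]_k=[E]_{k-1}+(\xi-\tau)[E]_k.$$
Since $r_t\gg r$, relations (15) and (16) now prove (14) in type A.

In type B we must also exclude cancellation in $LQ_2^\tau$. Put $N=t+1$ and $w=w_N$. Then
$$\varepsilon^{-N}Q(\alpha+\varepsilon u)\to u^{N-2}(u-1)(u-w).$$
For $0\le l<N$, the largest zero of the $l$th derivative of this limit is
$$u_l=\frac1{2N}\left((1+w)j+\sqrt{(1+w)^2j^2-\frac{4wN}{N-1}\,j(j-1)}\right),\qquad j=N-l.$$
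The radicand has the form $aj^2+bj$ with $b>0$, and it is positive for $0<j<N$. Its square root has second derivative $-\frac14b^2(aj^2+bj)^{-3/2}$. So $u_l$ is strictly concave in $l$. Since $u_0=w$,
$$w-u_l>l(w-u_1)\ge0\qquad(l\ge2).$$

The point $x_2$ is the critical point of $Q$ between $0$ and $\beta$, so $\Delta/\varepsilon\to w-u_1$. If $k\ge2$, then $\lim(\xi-\alpha)/\varepsilon\le u_k$. If $k=1$, then $\xi\ne x_2$ because $LQ_0\ne0$. As $u_1$ is a simple zero of the first derivative, we get $\lim(\xi-\alpha)/\varepsilon<u_1$. In both cases
$$\beta-\xi\gtrsim\varepsilon,\qquad\lim\frac{k\Delta^2}{(\beta-\xi)^2}<1.$$
By (15) and (16), $LQ_2^\tau\gtrsim[Q]_{k-1}$ and $LQ_0\lesssim[Q]_{k-1}/r_t^2$. This proves (14).

**Step 5: the loss appears one evaluation later.** By (14), $V_{t+1}$ contains $H=Q_0-\mu Q_2^\tau$ with $\mu\ll r^{-2}$. Fix $c$ extending $c'$. As allowed in Step 2, assume that $\alpha'$ is at distance $\gtrsim r$ from $Z_{t+1}\cup\{\tau\}$. Then $\|H\|\ll r^{-2}$, and on $J=[\alpha'-r^2,\alpha'+r^2]$ relation (10) gives
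$$Q\asymp r^2,\qquad Q'\asymp r,\qquad H\asymp r,\qquad H'\ll1.$$

Whatever request $t+2$ is, $V_{t+2}$ contains some $h=aQ+brH$ with $\max\{|a|,|b|\}=1$. It satisfies $\|h\|\ll1/r$. Let $z$ minimize $|h|$ on $J$. If $a\to0$, then $h\asymp r^2$ on $J$. Otherwise $h'\asymp r$ on $J$. In both cases $h(x)\gtrsim r(x-z)$ on $J$.

By adding a multiple of $Q$ with coefficient at most $\delta$ in modulus, move the root to a point $\alpha''\in J$ at distance $\gtrsim r^2$ from $Z_{t+2}\cup\{z\}$. Then
$$h(\alpha'')\gtrsim r^3\gg r^4\|h\|=r_{t+3}\|h\|.$$
Lemma 2 applies with $t+2$ in place of $t$. Letting $\delta\to0$ shows that $\Gamma_c$ is singular.

**Step 6: the output.** Let $t=n-1$, and let $\alpha'$ be the root of $\tilde\Gamma=\tilde\Gamma_{(c',c_{n-1},0)}$. Since $Q\in V_n$, the polynomials $\tilde\Gamma+\sigma c_nQ\to\Gamma_c$ have a common output $X$, independent of $c_n$. By (10) and (13), their roots $\alpha''$ satisfy
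$$(\alpha'-\alpha'')/\varepsilon^p\to(-1)^nw_nc_nK_2\cdots K_{n-1}.$$
If $\lim(X-\alpha')/\varepsilon^p$ is infinite, all these $\Gamma_c$ are singular. Otherwise define $S_n(c',c_{n-1})$ to be this limit. Since $\alpha''/\varepsilon\to-1$, the ratio (6) tends to $K_n$.

Finally, let $\Gamma_c$ be nonsingular with $K_2\cdots K_{n-1}\ne0$. By Steps 1–5, its prefixes are regular for $t=2,\dots,n-1$, so Step 6 applies to it. ■

*Remark:* Consider a method that begins with $\Gamma(s)$ and $\Gamma'(s)$, as those of [7] do. Wherever (6) has a finite limit and $K_2\cdots K_{n-1}\ne0$, that limit has the form (5), whatever weight functions or later derivatives the method uses. On functions outside $\mathcal P_n$ further terms may occur, such as the term $c_4/9$ in Jarratt's error equation.

### C. The Least Error Constant

**Theorem 3:** Let $\Phi$ be any method with $n\ge3$ evaluations. For all real $\alpha$, $\sigma\ne0$ and $c_2,\dots,c_n$, at least one of the polynomials
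$$\Gamma(x)=\pm\sigma\big[(x-\alpha)\pm c_2(x-\alpha)^2\pm\dots\pm c_n(x-\alpha)^n\big]$$
has $\rho(\Gamma)\ge|M_n(c)|$. Consequently, for all $B_2,\dots,B_n\ge0$,
$$\min_\Phi\ \sup_\Gamma\ \rho(\Gamma)=B_n\prod_{j=2}^{n-1}B_j^{\,2^{n-1-j}}, \tag{17}$$
where $\Gamma$ ranges over the members of $\mathcal P_n$ with a simple root at which $|c_j|\le B_j$ for all $j$. The minimum is attained by (4) with all $S_j=0$.

*Proof:* We may assume that every $c_j$ is nonzero. Take the sign of $\sigma$ from Theorem 2. Choose the signs of $c_2,\dots,c_n$ in turn so that the two terms in (8) never have opposite signs. This is possible because $S_j$ does not depend on $c_j$. Since $w_j\ge1$,
$$|K_j|\ge|c_j|\,|K_2\cdots K_{j-1}|>0.$$
Induction gives $|K_n|\ge|M_n(c)|$. By Theorem 2, either $\rho(\Gamma)=\infty$ or $\rho(\Gamma)\ge|K_n|$. This proves the first assertion and the lower bound in (17). Theorem 1 gives the upper bound. ■

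*Remark:* The constants $-c_2c_3$ and $-c_2^2c_3c_4$, obtained in [7] with $\gamma=3$ and $\lambda=14$, are $M_3$ and $M_4$. No method with three or four evaluations, respectively, has a smaller error constant on all the sign variants of even one polynomial in Theorem 3.

## III. Numerical Comparison

We compare (4), with all $S_j=0$, with the Kung–Traub family [2] that uses the same kind of data and interpolates the inverse function. The figures are evaluated from the error equations and are not measured from iterations.

Let $y+\sum g_jy^j$ be the inverse series of $x+\sum c_jx^j$. The remainder of inverse interpolation gives $|K_j|=|g_jK_2\cdots K_{j-1}|$, so the Kung–Traub constant has modulus $|M_n(g)|$. Each $g_j$ is a polynomial with nonnegative coefficients in $-c_2,\dots,-c_j$. On the box $|c_j|\le1$, all $|g_j|$ are therefore largest when every $c_j=-1$, where $g_2,\dots,g_6$ equal $1,3,11,45,197$. This yields Table I.

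TABLE I. Largest error constant for $|c_j|\le1$.

| Evaluations | Order | Kung–Traub | Method (4) | Lower bound (17) |
|---|---|---|---|---|
| 3 | 4 | 3 | 1 | 1 |
| 4 | 8 | 33 | 1 | 1 |
| 5 | 16 | 4455 | 1 | 1 |
| 6 | 32 | 86885865 | 1 | 1 |

For the test function $\cos s-s$ of [7] we have $c_2\approx0.2208$, $c_3\approx-0.06708$, $c_4\approx-0.01840$ and $c_5\approx0.003354$. With four evaluations, the constants of (4) and of the Kung–Traub method have moduli $6.02\times10^{-5}$ and $8.79\times10^{-4}$. These agree with the values measured for PFM8 and KTM in [7, Table III]. With five evaluations they are about $6.6\times10^{-10}$ and $6.2\times10^{-7}$.

## IV. Concluding Remarks

The error equations of [7] are instances of the recursion (5), which can be realized at every order $2^{n-1}$. Up to the factors $w_j\ge1$ and outside a degenerate set, the same recursion governs every locally uniform error equation of that order on polynomials of degree at most $n$. This gives the exact minimax constant (17).

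The lower bound is a worst-case statement, and a method tuned to one function can do better on that function. It concerns the locally uniform constant defined by (6), simple real roots, and point evaluations without memory. Step 4 depends on the zeros being real, so complex nodes and more general linear measurements are not covered.
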